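# On Lower Bounds and Multifractal Rates in Dirichlet-Laplace Deconvolution

Claude

*Autonomous unpublished manuscript*

*Sui Limiti Inferiori e i Tassi Multifrattali nella Deconvoluzione Dirichlet-Laplace*

**Abstract** We prove lower bounds, and upper bounds matching them up to constants, on the posterior error in Dirichlet-Laplace deconvolution at a fixed true mixing distribution. The noise is a finite sum of independent signed exponential variables, for instance a Laplace variable. The base measure is comparable to Lebesgue measure on a compact interval, and the truth is any doubling and reverse-doubling distribution on that interval, possibly singular. In $L^2$, the direct rate, the inverse rate and the best exponent in the inversion inequality are determined by three different points of the $L^q$-spectrum of the truth. It follows that a Hölder inversion inequality yields the correct rate exponent if and only if the spectrum is affine between these points.

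**Abstract** *Si determinano, a meno di costanti, i tassi di contrazione della legge finale nella deconvoluzione Dirichlet-Laplace. Si assume che l'errore sia una somma finita di esponenziali indipendenti con segno, che la misura di base sia confrontabile con quella di Lebesgue su un intervallo compatto e che la vera distribuzione misturante vi soddisfi condizioni di raddoppio diretto e inverso. Gli esponenti dipendono dal suo spettro multifrattale.*

**Key words:** correlation dimension, deconvolution, Dirichlet-Laplace mixtures, inversion inequalities, posterior lower bounds

## 1 Introduction

We study how accurately a Laplace mixture can be recovered from noisy data, and how the accuracy depends on the mixture. The observations $Y^{(n)}=(Y_1,\dots,Y_n)$ are independent copies of
$$Y=X+\varepsilon ,$$
where the error $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$. With $\psi(x)=(2\sigma_0)^{-1}e^{-|x|/\sigma_0}$ and an unknown distribution $G_0$, the densities of $X$ and $Y$ are
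$$f_{0X}=G_0*\psi,\qquad f_{0Y}=f_{0X}*f_\varepsilon .$$
They are modelled by $f_X=F*\psi$ and $f_Y=f_X*f_\varepsilon$, with a Dirichlet process prior on $F$.

For errors whose Fourier transform decays like $t^{-2}$, Scricciolo [13] uses the inversion inequality
$$\|f_X-f_{0X}\|_2\lesssim\|f_Y-f_{0Y}\|_2^{3/7}\tag{1}$$
to convert a *direct* contraction rate, for $f_Y$, into an *inverse* rate, for $f_X$. She leaves open both the direct rate for a general $G_0$ and the recovery rate under errors with unbounded support. Without measurement error, Gao and van der Vaart [6] obtain the upper bound $(\log n/n)^{3/8}$; see also [14]. With a prior built on normal mixtures, [12] reach $n^{-2/5}$, up to logarithms, for Laplace mixtures with absolutely continuous mixing distributions. Inversion bounds with an unknown scale are given in [2], and nearly parametric rates at finitely supported $G_0$ in [1]. The passage from direct to inverse rates is treated abstractly in [11], while [8] show that arguments based on global tests may be suboptimal for other losses. We know of no earlier work that determines the rates of the present model as a function of the local geometry of $G_0$.

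This note does so for a class of errors that includes the Laplace, and for compactly supported $G_0$ that are doubling and reverse-doubling. Under Laplace errors, the best exponent in (1) at such a $G_0$ is $(3+D)/(7+D)$, where $D$ is its lower correlation dimension. The true $L^2$-rate exponent for $f_X$ lies in $(3/14,\,2/9]$, and it can be strictly larger than what the best direct rate and the best inversion inequality give together. The results are stated in Sect. 2 and discussed in Sect. 3. The proofs are in the Appendix.

## 2 Results

We work under two conditions.

- **(E)** For an integer $\alpha\ge1$ and non-zero reals $\sigma_1,\dots,\sigma_\alpha$, the error has characteristic function $\hat f_\varepsilon(t)=\prod_{j=1}^\alpha(1-i\sigma_jt)^{-1}$.
- **(P)** The prior on $F$ is the Dirichlet process $\mathfrak D_\gamma$, where $\gamma$ is carried by $[-a,a]$ and has there a density bounded away from $0$ and $\infty$.

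Condition (E) covers Laplace errors ($\alpha=2$, $\sigma_2=-\sigma_1$) and gamma errors with integer shape. Condition (P) is the one in Proposition 1 of [13]. We write $\Pi(\cdot\mid Y^{(n)})$ for the posterior, $S$ for the support of $G_0$, and
$$s:=\alpha+3/2,\qquad B(x,r):=[x-r,x+r],\qquad m(x,r):=G_0(B(x,r)).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the model, on $G_0$ and on the norm.

**Definition 1.** A distribution $G_0$ on $[-a,a]$ is *regular* if it is doubling and reverse-doubling on its support, that is, if for some $0<d\le d'<\infty$,
$$(r/t)^{d'}\lesssim \frac{m(x,r)}{m(x,t)}\lesssim (r/t)^{d},\qquad x\in S,\quad 0<r\le t\le1 .$$

A regular distribution satisfies $r^{d'}\lesssim m(x,r)\lesssim r^d$ on $S$ for $r\le1$, so it has no atoms.

**Definition 2.** For regular $G_0$, $x\in S$ and $\lambda>0$, the *resolution* $h_\lambda(x)$ is the unique solution $h$ of $h^s\,m(x,h)=\lambda$.

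This is the scale at which a local rearrangement of $G_0$ changes $f_{0Y}$ by about $\lambda$ in $L^2$. For small $\lambda$ and any $R\ge1$,
$$\lambda^{1/s}\le h_\lambda\lesssim\lambda^{1/(s+d')},\qquad h_\lambda\le h_{R\lambda}\le R^{1/s}h_\lambda .\tag{2}$$
Put $\lambda_n:=(\log n/n)^{1/2}$ and, for $1\le p<\infty$,
$$\varepsilon_n^2:=\lambda_n\int h_{\lambda_n}^{s}\,\mathrm dG_0,\qquad \eta_p(\lambda)^p:=\lambda^{p-1}\int h_\lambda^{\,s+1-p(s-1)}\,\mathrm dG_0,\qquad \eta_\infty(\lambda):=\lambda\sup_S h_\lambda^{1-s}.$$
In particular, $\eta_1(\lambda)=\int h_\lambda^2\,\mathrm dG_0$ and $\eta_2(\lambda)^2=\lambda\int h_\lambda^{3/2-\alpha}\,\mathrm dG_0$.

**Proposition 1.** *Assume (E) and (P). Let $G_0$ be regular and $1\le p\le\infty$. There is a constant $C$ such that, almost surely under sampling from $f_{0Y}$,*
$$\Pi\Big(\frac1C\le\frac{\|f_Y-f_{0Y}\|_2}{\varepsilon_n}\le C,\ \ \frac1C\le\frac{\|f_X-f_{0X}\|_p}{\eta_p(\lambda_n)}\le C\ \Big|\ Y^{(n)}\Big)\to1 .$$

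The upper bounds come from Lemma 6. The lower bounds come from Lemma 7, by which a posterior draw has only boundedly many non-negligible atoms in each resolution interval. The next lower bound applies to all procedures.

**Proposition 2.** *Assume (E). Let $G_0$ be regular and $1\le p<\infty$, and let $\mathcal V$ be the set of distributions $F$ with $G_0/2\le F\le 3G_0/2$. For large $n$, every estimator $\tilde f_n$ based on $n$ observations from $f_Y$ satisfies*
$$\sup_{F\in\mathcal V}\mathbb E_F\|\tilde f_n-f_X\|_p^p\gtrsim\eta_p(n^{-1/2})^p .$$

All members of $\mathcal V$ are regular, with comparable resolutions, and (2) gives $\eta_p(\lambda_n)\le(\log n)^{1/2}\eta_p(n^{-1/2})$. The posterior rate is therefore within a factor $(\log n)^{1/2}$ of a lower bound that holds even when $\mathcal V$ is known.

We now turn to the inversion inequality.

**Definition 3.** Let $Q_q(r):=\int m(x,r)^{q-1}\,\mathrm dG_0(x)$. The *$L^q$-spectrum* of $G_0$ is
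$$\tau(q):=\liminf_{r\downarrow0}\frac{\log Q_q(r)}{\log r},\qquad q\in\mathbb R,$$
and $\tau(2)$ is its lower *correlation dimension*.

For regular $G_0$, the function $\tau$ is finite and non-decreasing. It is concave by Hölder's inequality, and $\tau(1)=0$.

**Proposition 3.** *Let $|\hat f_\varepsilon(t)|\asymp(1+|t|)^{-\alpha}$ on $\mathbb R$, for an integer $\alpha\ge1$. For all distributions $F,G_0$ on $\mathbb R$ and all $0<r\le1$,*
$$\|f_X-f_{0X}\|_2^2\lesssim r^{-2\alpha}\|f_Y-f_{0Y}\|_2^2+r^3Q_2(r),\tag{3}$$
*with a constant independent of $F$ and $G_0$. If $G_0$ is regular, this bound is sharp: the modulus $\omega(t):=\sup\{\|f_X-f_{0X}\|_2:\ \|f_Y-f_{0Y}\|_2\le t\}$ satisfies*
$$\omega\big(r^sQ_2(r)^{1/2}\big)\asymp r^{3/2}Q_2(r)^{1/2}\qquad\text{for small } r.\tag{4}$$
*In that case, the supremum of the exponents that can replace $3/7$ in (1), for all $F$, is*
$$\theta=\frac{3+\tau(2)}{3+2\alpha+\tau(2)} .$$

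Let $e_Y$ be the supremum of the $e$ such that $\varepsilon_n=O(n^{-e})$, and define $e_X$ likewise from $\eta_2(\lambda_n)$. By Proposition 1, these are the best direct and inverse posterior rate exponents in $L^2$. When both of its steps are optimized, the method of [13] gives the exponent $\theta e_Y$.

**Proposition 4.** *Assume (E) and let $G_0$ be regular. Let $q_Y$ and $q_X$ be the unique solutions of*
$$\tau(q_Y)+sq_Y=0,\qquad \tau(q_X)+sq_X=2\alpha .$$
*Then $q_Y<q_X<2$ and*
$$e_Y=\frac{2-q_Y}4,\qquad e_X=\frac{2-q_X}4 .$$
*Moreover, $\theta e_Y\le e_X$, with equality if and only if $\tau$ is affine on $[q_Y,2]$.*

*Remark 1.* The following examples are for Laplace errors, so that $s=7/2$.

- If $m(x,r)\asymp r^d$ on $S$, then $\tau(q)=d(q-1)$ and
$$e_Y=\frac{7+d}{14+4d},\qquad \theta=\frac{3+d}{7+d},\qquad e_X=\frac{3+d}{14+4d}.$$
Cantor and uniform distributions realize every $d\in(0,1]$. As $d$ decreases, the direct problem becomes easier and the inverse problem harder.
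- The self-similar distribution with weights $w$ and $1-w$ on a middle-thirds Cantor set has $\tau(q)=-\log_3\{w^q+(1-w)^q\}$. The inversion method loses a power of $n$ unless $w=1/2$.
- The loss also occurs for absolutely continuous $G_0$. The density proportional to $|x|^{-3/4}$ on $[-a,a]$ has $m(x,r)\asymp r(|x|+r)^{-3/4}$, whence $\tau(q)=\min\{q-1,q/4\}$. Here $e_Y=4/9$ and $\theta=7/15$, so $\theta e_Y=28/135$, whereas $e_X=2/9$.

*Remark 2.* For regular $G_0$ and $q>1$, we have $0<\tau(q)\le q-1$. The first inequality follows from $m(x,r)\lesssim r^d$, and the second from Jensen's inequality on a grid of mesh $r$. Under Laplace errors this gives $3/7<\theta\le1/2$ and $3/14<e_X\le2/9$, and the first example attains all these values. Thus $3/7$ can be improved at each regular $G_0$, but no larger exponent works for all of them.

## 3 Final remarks

For errors satisfying (E) and regular $G_0$, Proposition 1 answers the two questions left open in [13], logarithmic factors included. Propositions 3 and 4 show how far the method of that paper can be taken. The endpoints $2/9$ and $3/14$ are the dense and sparse exponents familiar from wavelet deconvolution over Besov balls [9]. Here each value between them is the exact exponent of one and the same posterior at some fixed truth.

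Several of our tools have precedents. The resolution is an analogue of the critical radius of Shen [15] and of the adaptive partitions of Birman and Solomjak [3]. The equation for $q_Y$ is the one that governs quantization dimensions [10]. Moment matching is used as in [6, 7], and bounding a posterior error from below through sets of small prior mass follows [4]. Lemma 6 is modelled on Peierls' argument in statistical mechanics.

Apart from (3), our results do not cover mixing distributions with atoms or with unbounded support. The posterior analysis uses the fact that, under (E), convolution is inverted by a differential operator. It does not apply to the compactly supported errors also considered in [13].

## Appendix

Assume (E). Put $k:=\alpha+2$, so that $s=k-1/2$, and $\kappa:=\psi*f_\varepsilon$. With $\partial$ denoting differentiation, let
$$\mathcal L_\varepsilon:=\prod_{j=1}^\alpha(1+\sigma_j\partial),\qquad \mathcal L:=(1-\sigma_0^2\partial^2)\mathcal L_\varepsilon .$$
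For every finite signed measure $\mu$,
$$\mathcal L(\kappa*\mu)=\mu,\qquad \mathcal L_\varepsilon(\kappa*\mu)=\psi*\mu .$$
Let $\mathcal N$ be the $k$-dimensional null space of the adjoint $\mathcal L^*$. We write $\|\cdot\|_{p,J}$ for the norm of $L^p(J)$. For a bounded interval $J$, we denote by $J^\circ$ the concentric closed interval of length $0.9|J|$.

The first lemma holds for any $G_0$, with constants independent of it. Its part (c) is where the positivity of the mixing measure is used.

**Lemma 1.** *Let $J$ be a closed interval of length $r\le2a+2$, let $\mu$ be a finite signed measure, and let $g=\kappa*\mu$.*

*(a) If $\mu$ is carried by $J$ and annihilates $\mathcal N$, then $g$ and $\psi*\mu$ vanish off $J$. Moreover, $\|g\|_\infty\lesssim r^{k-1}|\mu|(J)$ and $\|g\|_2\lesssim r^s|\mu|(J)$.*

*(b) In general, $\max_{l<k}r^{l+1/2}\|g^{(l)}\|_{\infty,J}\lesssim\|g\|_{2,J}+r^s|\mu|(J)$.*

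*(c) If $\mu=\xi-G_0$ with $\xi\ge0$, then*
$$r^s\xi(J^\circ)+\max_{l<k}r^{l+1/2}\|g^{(l)}\|_{\infty,J^\circ}\lesssim\|g\|_{2,J}+r^sG_0(J).$$

*Proof.* The function $\kappa$ is of class $C^{k-2}$ and solves $\mathcal Lv=0$ on each side of the origin. Subtract from it the global solution with which it agrees on $(-\infty,0)$. The difference $\kappa_+$ is a fundamental solution of $\mathcal L$, and $|\kappa_+^{(l)}(x)|\lesssim|x|^{k-1-l}$ for $l<k$ and bounded $x$.

For $y\notin J$, the function $\kappa(y-\cdot)$ agrees on $J$ with an element of $\mathcal N$. Under the assumptions of (a), therefore, $g$ vanishes off $J$, and so does $\psi*\mu=\mathcal L_\varepsilon g$. Also $g=\kappa_+*\mu$, which gives the two bounds.

Solutions of $\mathcal Lv=0$ or of $\mathcal L^*v=0$ satisfy
$$\max_{l<k}r^{l+1/2}\|v^{(l)}\|_{\infty,J}\lesssim\|v\|_{2,J}.\tag{5}$$
Indeed, once $J$ is rescaled to unit length, the coefficients of the monic equation stay in a compact set, and (5) is an equivalence of norms on its solution space. Applying (5) to $g-\kappa_+*(1_J\mu)$ proves (b).

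For (c), take a smooth $\varphi$ with $1_{J^\circ}\le\varphi\le1_J$ and $\|\mathcal L^*\varphi\|_2\lesssim r^{-s}$. Then $\xi(J^\circ)\le G_0(J)+\int g\,\mathcal L^*\varphi$, which bounds the first term. Now apply (b) on $J^\circ$. ☐

By Carathéodory's theorem, a finite positive measure on $J\cap[-a,a]$ can be replaced by one with at most $k+1$ atoms in that set, having the same mass and giving the same integrals to the elements of $\mathcal N$. We call this a *reduction on $J$*. Lemma 1(a) controls its effect.

In Lemmas 2–7, $G_0$ is regular.

**Lemma 2.** *The following hold uniformly over $x\in S$ and small $r$.*

*(a) For each integer $M$ there is $c>0$ such that $B(x,r/2)$ contains $M$ disjoint intervals $B(y_l,2cr)$ with $m(y_l,cr)\gtrsim m(x,r)$. The constants depend on $M$.*

*(b) Let $\Lambda$ be a linear functional on $\mathcal N$ with $|\Lambda(v)|\le\|v\|_{\infty,B(x,r)}$. Then $\Lambda(v)=\int v\phi\,\mathrm dG_0$ for some $\phi$ vanishing off $B(x,r/2)$, with $\|\phi\|_\infty\lesssim1/m(x,r)$.*

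*(c) There is a signed measure $\nu$ on $B(x,r/2)$, with zero total mass and $|\nu|\le G_0$, that annihilates $\mathcal N$ and satisfies*
$$\|\kappa*\nu\|_2\lesssim r^sm(x,r),\qquad \|\psi*\nu\|_p\gtrsim r^{1+1/p}m(x,r).$$

*Proof.* By reverse doubling, there is $\rho\in(0,1/2)$ such that $m(x,\rho t)<m(x,t)$ for all $t\le1$. Hence $S$ has a point whose distance from $x$ lies in $(\rho t,t]$. Taking $t=\rho^{2l}r/4$ for $l=1,\dots,M$ gives points $y_l$ at mutual distances $\gtrsim r$. Doubling gives $m(y_l,cr)\gtrsim m(y_l,2r)\ge m(x,r)$. This proves (a).

Take $M=k$. After $B(x,r)$ is rescaled to $[-1,1]$, the space $\mathcal N$ converges, as $r\to0$, to the polynomials of degree less than $k$. By Lagrange interpolation, $\|v\|_{\infty,B(x,r)}\lesssim\sum_l|v(z_l)|$ for all $v\in\mathcal N$ and all $z_l\in B(y_l,cr)$. Averaging each $z_l$ with respect to $G_0$ yields
$$m(x,r)\|v\|_{\infty,B(x,r)}\lesssim\int_{B(x,r/2)}|v|\,\mathrm dG_0 .$$
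Part (b) now follows from the Hahn–Banach theorem.

For any $M$, choose rescaled smooth bumps $\varphi_l$ with $1_{B(y_l,cr)}\le\varphi_l\le1_{B(y_l,2cr)}$. For every finite signed measure $\mu$,
$$\int\varphi_l\,\mathrm d\mu=\int(\kappa*\mu)\,\mathcal L^*\varphi_l=\int(\psi*\mu)(\varphi_l-\sigma_0^2\varphi_l'').$$
Hölder's inequality gives
$$\Big|\int\varphi_l\,\mathrm d\mu\Big|\lesssim\min\big\{r^{-s}\|\kappa*\mu\|_{2,B(x,r)},\ r^{-1-1/p}\|\psi*\mu\|_{p,B(x,r)}\big\}.\tag{6}$$
For (c), take $M=k+2$ and $\nu=\sum_la_l1_{B(y_l,cr)}G_0$. Annihilating $\mathcal N$ and the constants imposes $k+1$ homogeneous linear conditions, so there is a solution with $\max_l|a_l|=1$. Apply Lemma 1(a), and apply (6) at an index with $|a_l|=1$. ☐

A *net at level $\lambda$* is a maximal family of disjoint intervals $B_i=B(x_i,h_i)$, with $x_1<\dots<x_N$ in $S$ and $h_i=h_\lambda(x_i)$. By (2), $N\lesssim\lambda^{-1/s}$. The centres divide $\mathbb R$ into the *cells*
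$$J_0=(-\infty,x_1],\qquad J_i=(x_i,x_{i+1}]\quad(1\le i<N),\qquad J_N=(x_N,\infty).$$
Note that $B_i\subset J_{i-1}\cup J_i$. Put $\delta(x):=\min_j|x-x_j|$.

**Lemma 3.** *For small $\lambda$, each set $S\cap J_i$ is covered by at most two non-overlapping intervals $I\subset J_i$ with $|I|\lesssim\max_jh_j$ and $|I|^sG_0(I)\lesssim\lambda$. Moreover, for each fixed $b\in\mathbb R$,*
$$\int_{J_i}\delta^s\,\mathrm dG_0\lesssim\lambda,\qquad \lambda\sum_{j=1}^Nh_j^{\,b-s}\asymp\int h_\lambda^b\,\mathrm dG_0 .\tag{7}$$

*Proof.* Write $h=h_\lambda$. Suppose that $x,y\in S$, that $h(x)\le h(y)$, and that $B(x,h(x))$ meets $B(y,h(y))$. Then
$$m(x,h(x))\le m(y,3h(y))\lesssim m(y,h(y)),$$
so $h(x)\asymp h(y)$ by Definition 2.

Let $x\in S\cap J_i$. By maximality, $B(x,h(x))$ meets some $B_j$, and we may take $x_j$ to be an endpoint of $J_i$. Thus $h(x)\asymp h_j$ and $x\in B(x_j,Ch_j)$. Doubling gives $h_j^sm(x_j,Ch_j)\lesssim\lambda$. This proves the covering statement, the first bound in (7), and $\int h^b\,\mathrm dG_0\lesssim\lambda\sum_jh_j^{b-s}$. For the reverse inequality, integrate over the disjoint $B_j$. They have mass $\lambda h_j^{-s}$, and $h\asymp h_j$ on $S\cap B_j$. ☐

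In Lemmas 4–7, we write $\lambda=\lambda_n$ and use a net at level $R\lambda$. The integer $R\ge1$ is chosen at the end of the proof of Lemma 6. Until then **no constant depends on $R$**, although how large $n$ must be may depend on it. Since $s\ge5/2$, we have $N\lesssim n^{1/5}$.

It is convenient to allow unnormalized mixing measures. For a finite positive measure $\xi$ on $[-a,a]$, with total mass $|\xi|$, put
$$f_\xi:=\kappa*\xi,\qquad \ell(\xi):=\sum_{j=1}^n\log f_\xi(Y_j)-n|\xi|,\qquad D_i(\xi):=\lambda^{-2}\|f_\xi-f_{0Y}\|_{2,J_i}^2 .$$
The kernel $\kappa$ inherits from $\psi$ the property
$$\kappa(y+t)\le e^{|t|/\sigma_0}\kappa(y).\tag{8}$$
Hence $L^{-1}|\xi|\le f_\xi/f_{0Y}\le L|\xi|$, where $L:=e^{2a/\sigma_0}$. Let $\mathcal M$ be the set of such $\xi$ with $(3L)^{-1}\le|\xi|\le3L$.

**Lemma 4.** *One can write $\ell(G_0)-\ell(\xi)=\log n\,\sum_{i=0}^NA_i(\xi)$, where $A_i(\xi)$ depends on $\xi$ only through the restriction of $f_\xi$ to $J_i$. There are $c,C>0$ such that, almost surely for all large $n$,*
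$$cD_i(\xi)-CR\le A_i(\xi)\le CD_i(\xi)+CR\qquad\text{for all } i \text{ and all } \xi\in\mathcal M .$$

*Proof.* Let $g=f_\xi-f_{0Y}$ and $u=\log(f_\xi/f_{0Y})$. Let $P_0$ be the law of $Y$ and $\mathbb P_n$ the empirical measure. Since $n\lambda^2=\log n$, the decomposition holds with
$$\lambda^2A_i(\xi):=\int_{J_i}(g-f_{0Y}u)-\int_{J_i}u\,\mathrm d(\mathbb P_n-P_0).\tag{9}$$

*The first term.* On $[-a-1,a+1]$ we have $f_{0Y}\asymp1$, $|u|\lesssim|g|$ and $|u'|\lesssim|g|+|g'|$. On either remaining half-line $H$, the translates $\kappa(\cdot-z)$, $|z|\le a$, span a finite-dimensional space of solutions of $\mathcal Lv=0$, and each translate is $O(f_{0Y})$. Hence $\|g/f_{0Y}\|_{\infty,H}\lesssim\|g\|_{2,H}$. As $f_\xi/f_{0Y}$ is bounded above and below,
$$\int_{J_i}(g-f_{0Y}u)\asymp\int_{J_i}g^2/f_{0Y}\asymp\lambda^2D_i .$$

*The variation of $u$.* For an interval $W$, let $V_W$ be the sum of $\sup_W|u|$ and the total variation of $u$ on $W$. The characteristic roots of $\mathcal L$ are real, so a non-zero solution of $\mathcal Lv=0$ has fewer than $k$ zeros. On $H$, therefore, $u$ is constant or takes each value fewer than $k$ times. This gives $V_H\lesssim\|g\|_{2,H}$.

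Bisect $J_i\cap[-a-1,a+1]$, and keep bisecting the two extreme pieces until their length is at most $\lambda^{1/s}$. Together with $H$ when $J_i$ is unbounded, this partitions $J_i$ into $O(\log n)$ non-random intervals $W$ with $P_0(W)\gtrsim\lambda^{1/s}$. On the two extreme pieces, Lemma 1(b) gives
$$P_0(W)^{1/2}V_W\lesssim\|g\|_{2,W}+\lambda .$$
Every other bounded piece is, up to endpoints, $\tilde W^\circ$ for an interval $\tilde W\subset J_i$ on which $\delta\gtrsim|W|$. These intervals have bounded overlap, and Lemma 1(c) gives
$$P_0(W)^{1/2}V_W\lesssim\|g\|_{2,\tilde W}+\int_{\tilde W}\delta^s\,\mathrm dG_0 .$$
By (7) at level $R\lambda$,
$$\sum_WP_0(W)V_W^2\lesssim\lambda^2(D_i+R^2).\tag{10}$$

*The second term.* Let $Z_W:=\{n/P_0(W)\}^{1/2}\sup_I|(\mathbb P_n-P_0)(I)|$, the supremum being over subintervals of $W$. Replace $n\mathbb P_n$ for the moment by a Poisson process with intensity $nP_0$. The $Z_W$ are then independent. Since $nP_0(W)\gtrsim n^{4/5}$, the maximal form of Bernstein's inequality gives $\Pr(Z_W>t)\le2e^{-t^2/10}$ for $t\le\log n$. It follows that
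$$\mathbb E\exp\{\min(Z_W,\log n)^2/20\}\le3 .$$
By Chernoff's bound, $\Pr(\sum_WZ_W^2>C\log n)\le n^{-4}$ for a large $C$.

Conditioning the process to have $n$ points multiplies this bound by $O(\sqrt n)$. A union bound and the Borel–Cantelli lemma show that, almost surely for large $n$, we have $\sum_WZ_W^2\le C\log n$ in every cell. Integration by parts, the Cauchy–Schwarz inequality and (10) now give
$$\Big|\int_{J_i}u\,\mathrm d(\mathbb P_n-P_0)\Big|\le n^{-1/2}\sum_WZ_WP_0(W)^{1/2}V_W\lesssim\lambda^2(D_i^{1/2}+R).$$
Substituting in (9) proves the lemma. ☐

Assume (P). Let $\Gamma$ be the law of the gamma process, whose atoms and weights form a Poisson process with intensity $\gamma(\mathrm dx)\,w^{-1}e^{-w}\mathrm dw$. Under $\Gamma$, the restrictions of $\xi$ to disjoint sets are independent, and $\xi(I)$ is gamma with shape $\gamma(I)$. Also, $F=\xi/|\xi|$ has law $\mathfrak D_\gamma$ and is independent of $|\xi|$; see [5]. Define
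$$\tilde\Pi(\mathrm d\xi)\propto e^{\ell(\xi)}\,\Gamma(\mathrm d\xi).$$
The factor $e^{\ell(\xi)}$ equals $|\xi|^ne^{-n|\xi|}$ times the likelihood of $F$. Under $\tilde\Pi$, therefore, $F$ has law $\Pi(\cdot\mid Y^{(n)})$, and $|\xi|$ is gamma with shape $n+|\gamma|$ and rate $n+1$. In particular,
$$\tilde\Pi\big(\,\big||\xi|-1\big|\le\lambda\big)\to1 .\tag{11}$$

For an interval $U$, let $\ell_{U,M}(\xi)$ be the supremum of $\ell(\zeta)$ over the $\zeta\in\mathcal M$ that agree with $\xi$ off $U$ and consist of at most $M$ atoms in $U$.

**Lemma 5.** *There is $C_1$ such that the following holds for large $n$, whatever the data. If $|U\cap[-a,a]|\ge1/n$, $1\le M\le n$, $t\in\mathbb R$, and the event $E$ depends only on the restriction of $\xi$ to $U$, then*
$$\tilde\Pi\big(E\cap\{\ell(\xi)\le\ell_{U,M}(\xi)+t\log n\}\big)\le\Gamma(E)\,n^{t+C_1M}.$$

*Proof.* Condition on the restriction of $\xi$ to $U^c$, which determines $\ell_{U,M}$, and fix an admissible $\zeta$. If there is none, the event has conditional probability zero.

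Partition $U\cap[-a,a]$ into intervals with lengths between $1/(2n)$ and $1/n$. Require that $0\le\xi(I)-\zeta(I)\le n^{-2}$ on each of these intervals that is charged by $\zeta$, and that the rest of $U$ have $\xi$-mass at most $1/n$. A gamma density with shape of order $1/n$ is $\gtrsim1/n$ on $(0,3L+1]$. The requirements therefore hold with $\Gamma$-probability at least $(cn^{-3})^M\,cn^{-|\gamma|}$.

When they hold, (8) gives $f_\xi\ge e^{-1/(n\sigma_0)}f_\zeta$, and also $|\xi|\le|\zeta|+2/n$. Hence $\ell(\xi)\ge\ell(\zeta)-1/\sigma_0-2$. Taking the supremum over $\zeta$, the conditional normalizing constant is at least $e^{\ell_{U,M}}n^{-C_1M}$. The conditional integral of $e^\ell$ over the event in the statement is at most $\Gamma(E)e^{\ell_{U,M}}n^t$. ☐

The next lemma is the main step. It shows that the posterior error cannot accumulate in any one cell.

**Lemma 6.** *There are $R$ and $C$ such that, almost surely, $\tilde\Pi(\max_iD_i(\xi)\le C)\to1$.*

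*Proof.* By (11), we may assume that $1/2\le|\xi|\le2$. Put $g=f_\xi-f_{0Y}$. For a constant $\beta\in(0,1]$ fixed below, call an index $i\in\{1,\dots,N\}$ *good* if
$$D_{i-1}(\xi)+D_i(\xi)\le\beta^2R^2 .$$
The indices $0$ and $N+1$ are declared good. For $i<j$, let
$$U_{ij}=[x_i-0.9h_i,\ x_j+0.9h_j].$$
When $i=0$ or $j=N+1$, the corresponding endpoint is infinite and the terms attached to that end are omitted below.

Let $i<j$ be consecutive good indices, and write $U=U_{ij}$. We construct a competitor to $\xi$ that has few atoms in $U$, fits the truth well there, and has the same density as $\xi$ outside $U$.

*Step 1: joining $\xi$ to $G_0$.* Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ off $U$ and to $0$ on $[x_i-h_i/2,\,x_j+h_j/2]$. Choose it with $l$th derivative $O(h_i^{-l})$ on $B_i$ and $O(h_j^{-l})$ on $B_j$, for $l\le k$. By Leibniz's rule,
$$\mathcal L(\chi g)=\chi(\xi-G_0)+\rho_i+\rho_j .$$
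Here $\rho_i$ is the part on $B_i^\circ$ of a linear combination of products $\chi^{(l')}g^{(l)}$ with $l'\ge1$ and $l+l'\le k$, and likewise for $\rho_j$.

We have $\|g\|_{2,B_i}\le\beta R\lambda=\beta h_i^sG_0(B_i)$. Lemma 1(c) therefore gives
$$\xi(B_i^\circ)+\|\rho_i\|_1\lesssim G_0(B_i).\tag{12}$$
Moving all derivatives off $g$ by integration by parts, and using (5), we also get
$$\Big|\int v\rho_i\Big|\lesssim h_i^{-s}\|g\|_{2,B_i}\|v\|_{\infty,B_i}\le\beta\,G_0(B_i)\|v\|_{\infty,B_i},\qquad v\in\mathcal N .$$
By Lemma 2(b), there is $\phi_i$ vanishing off $B(x_i,h_i/2)$, with $\|\phi_i\|_\infty\lesssim\beta$, such that $\nu_i:=\phi_iG_0-\rho_i\,\mathrm dx$ annihilates $\mathcal N$. Define $\phi_j$ and $\nu_j$ in the same way. Fix $\beta$ so small that $|\phi_i|,|\phi_j|\le1$.

The measure
$$\xi':=\chi\xi+(1-\chi+\phi_i+\phi_j)G_0$$
is positive, is carried by $[-a,a]$, and agrees with $\xi$ off $U$. Since $\xi'-G_0=\mathcal L(\chi g)+\nu_i+\nu_j$,
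$$f_{\xi'}-f_{0Y}=\chi g+\kappa*\nu_i+\kappa*\nu_j .$$
By Lemma 1(a) and (12), the last two terms vanish off $B_i^\circ$ and $B_j^\circ$ respectively, and their $L^2$-norms are $O(R\lambda)$.

*Step 2: discretization.* Apply a reduction to $\xi'$ on $B_i^\circ$ and on $B_j^\circ$. By (12), each changes the density by $O(R\lambda)$ in $L^2$.

On the rest of $U$, the measure $\xi'$ equals $G_0$. In each of the cells $J_i,\dots,J_{j-1}$, cut the covering intervals of Lemma 3 into $R$ equal parts, and intersect these with $U\setminus(B_i^\circ\cup B_j^\circ)$. Each resulting interval $I$ has $|I|^sG_0(I)\lesssim\lambda$. A reduction on its closure changes the density only there, by $O(\lambda)$ in $L^2$.

The measure $\zeta$ obtained from all these reductions has at most $M_{ij}:=C_2R(j-i)$ atoms in $U$, for an integer constant $C_2$. Off $U$ we have $\zeta=\xi$ and $f_\zeta=f_\xi$. The function $\chi g$ vanishes on $J_i,\dots,J_{j-1}$. On $J_{i-1}$ and on $J_j$ its norm is at most $R\lambda$, because $i$ and $j$ are good. Consequently,
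$$\sum_{l=i-1}^{j}D_l(\zeta)\lesssim R(j-i)+R^2 .\tag{13}$$
By the uniform bound in Lemma 1(a), $f_\zeta$ differs from $\chi f_\xi+(1-\chi)f_{0Y}$ by $o(1)$, and only on $[-a-1,a+1]$. Thus $(3L)^{-1}\le f_\zeta/f_{0Y}\le3L$ for large $n$, and $\zeta\in\mathcal M$.

*Step 3: comparison.* Apply Lemma 5 to every pair $i<j$, good or not, with $E$ the whole space and $t=-C_1M_{ij}-1$. There are $o(n)$ pairs. With $\tilde\Pi$-probability tending to one, all of them satisfy
$$\ell(\xi)\ge\ell_{U_{ij},M_{ij}}(\xi)-(C_1M_{ij}+1)\log n .$$
For consecutive good indices and the competitor $\zeta$, this gives
$$\sum_{l=i-1}^{j}A_l(\xi)\le\sum_{l=i-1}^{j}A_l(\zeta)+C_1M_{ij}+1 .$$
By Lemma 4 and (13),
$$\Sigma:=\sum_{l=i}^{j-1}D_l(\xi)\le C_3\{R(j-i)+R^2\},$$
with $C_3$ independent of $R$.

None of the indices strictly between $i$ and $j$ is good, so $(j-i-1)\beta^2R^2\le2\Sigma$. Hence
$$\Sigma\le2C_3R^2+\frac{2C_3}{\beta^2R}\,\Sigma .$$
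Choosing $R\ge4C_3/\beta^2$ gives $\Sigma\le4C_3R^2$. Every cell lies between two consecutive good indices, which proves the lemma. ☐

The value of $R$ is now fixed, and constants may depend on it.

**Lemma 7.** *There is an integer $M_0$ such that, almost surely, the following event has $\tilde\Pi$-probability tending to one: for every $i$, all but $1/n$ of the mass $\xi(B_i^\circ)$ is carried by at most $M_0$ points.*

*Proof.* Suppose that $1/2\le|\xi|\le2$ and $\max_lD_l(\xi)\le C$. Lemma 1(c) gives $h_i^s\xi(B_i^\circ)\lesssim\lambda$. A reduction on $B_i^\circ$ therefore keeps $D_{i-1}$ and $D_i$ bounded. It preserves the total mass and leaves the density unchanged in all other cells. By Lemma 4, there is a constant $t$ such that
$$\ell(\xi)\le\ell_{B_i^\circ,\,k+1}(\xi)+t\log n\qquad\text{for all } i .$$

Let $E_i$ be the event that the assertion fails on $B_i^\circ$, and fix $b>1$. Under $\Gamma$, the number of atoms in $B_i^\circ$ heavier than $n^{-b}$ is Poisson with mean $O(b\,h_i\log n)$. By (2), this mean is at most $n^{-c}$ for large $n$, where $c>0$ does not depend on $b$. The lighter atoms have expected total mass $O(n^{-b})$. Hence $\Gamma(E_i)\lesssim n^{-cM_0}+n^{1-b}$.

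Lemmas 5 and 6 and (11) now give
$$\tilde\Pi\Big(\bigcup_iE_i\Big)\lesssim o(1)+N\,n^{t+C_1(k+1)}\big(n^{-cM_0}+n^{1-b}\big).$$
This tends to zero when $M_0$ and $b$ are large enough. ☐

*Proof of Proposition 1.* Work on the events of (11) and of Lemmas 6 and 7. Let $F=\xi/|\xi|$ and $g=f_Y-f_{0Y}$. By (2) and (7), for $p<\infty$,
$$\varepsilon_n^2\asymp N\lambda^2,\qquad \eta_p(\lambda)^p\asymp\lambda^p\sum_ih_i^{1-p(s-1)} .\tag{14}$$
The proof of Lemma 3 also gives $\eta_\infty(\lambda)\asymp\lambda\max_ih_i^{1-s}$.

For the lower bounds, apply Lemma 2(a) to $B_i$ with $M=M_0+1$. By Lemma 7, one of the intervals $B(y_l,2ch_i)$ has $F$-mass at most $2/n$. Since $G_0(B_i)\ge\lambda$ and $n\lambda\to\infty$, its bump satisfies
$$\int\varphi_l\,\mathrm d(G_0-F)\gtrsim G_0(B_i)\asymp\lambda h_i^{-s}.$$
By (6), for every $i$,
$$\|g\|_{2,B_i}\gtrsim\lambda,\qquad \|f_X-f_{0X}\|_{p,B_i}\gtrsim\lambda h_i^{1/p+1-s}.$$
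The $B_i$ are disjoint, so both lower bounds follow from (14), or from the expression for $\eta_\infty$.

For the upper bounds, note that $f_Y-f_\xi=(1-|\xi|)f_Y$. Lemma 6 and (11) thus give $\|g\|_{2,J_i}\lesssim\lambda$ for all $i$, whence $\|g\|_2\lesssim\varepsilon_n$.

Next, $f_X-f_{0X}=\mathcal L_\varepsilon g$ involves derivatives of order at most $\alpha=s-3/2$. Let $|x|\le a+1$. If $x$ belongs to some $B_j^\circ$, Lemma 1(c) on $B_j$ gives $|\mathcal L_\varepsilon g(x)|\lesssim\lambda h_j^{1-s}$. Otherwise, apply Lemma 1(c) on $B(x,\delta(x)/2)$. This interval lies in one cell, and $\delta\ge\delta(x)/2$ on it. With (7), we get $|\mathcal L_\varepsilon g(x)|\lesssim\lambda\delta(x)^{1-s}$. In both cases,
$$|f_X(x)-f_{0X}(x)|\lesssim\lambda\max_j\,(h_j+|x-x_j|)^{1-s}.$$
Since $p(s-1)>1$, the $L^p$-norm of the right-hand side is $\lesssim\eta_p(\lambda)$.

On each of the two outer half-lines, $g$ belongs to a fixed finite-dimensional space of decaying exponential polynomials. The $L^p$-norm of $\mathcal L_\varepsilon g$ there is therefore $\lesssim\lambda\lesssim\eta_p(\lambda)$. ☐

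*Proof of Proposition 2.* We use Assouad's method [16]. Take a net at level $\lambda=n^{-1/2}$, and let $\nu_i$ be given by Lemma 2(c) on $B_i$. For $z\in\{0,1\}^N$ and $0<c\le1/2$, the measure $F_z=G_0+c\sum_iz_i\nu_i$ belongs to $\mathcal V$.

Suppose that $z$ and $z'$ differ only in coordinate $i$. The two densities of $Y$ differ only on $B_i$, where they are bounded below. Their chi-squared divergence is thus $\lesssim c^2\|\kappa*\nu_i\|_2^2\lesssim c^2/n$. For small $c$, the two laws of $Y^{(n)}$ are within total variation distance $1/2$. Therefore
$$\mathbb E_{F_z}\|\tilde f_n-\psi*F_z\|_{p,B_i}^p+\mathbb E_{F_{z'}}\|\tilde f_n-\psi*F_{z'}\|_{p,B_i}^p\ \ge\ \frac12\Big(\frac c2\|\psi*\nu_i\|_p\Big)^p\ \gtrsim\ \lambda^ph_i^{1-p(s-1)} .$$
Average over $z$, sum over $i$, and use (7). ☐

*Proof of Proposition 3.* By Plancherel's theorem, replacing $f_\varepsilon$ by an error that satisfies (E) with the same $\alpha$ changes $\|f_Y-f_{0Y}\|_2$ by a bounded factor. We may therefore compute this norm under (E).

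Cover $\mathbb R$ by the intervals $J^\circ$, where the $J$ have length $r$ and bounded overlap. Lemma 1(c) gives
$$\|f_X-f_{0X}\|_{2,J^\circ}^2\lesssim r^{-2\alpha}\|f_Y-f_{0Y}\|_{2,J}^2+r^3G_0(J)^2 .$$
Since $G_0(J)^2\le\int_Jm(x,r)\,\mathrm dG_0(x)$, summation proves (3) and the upper bound in (4).

Let $G_0$ be regular, and take a maximal family of disjoint intervals $B(z_i,r)$ with centres in $S$. The intervals $B(z_i,2r)$ cover $S$, and doubling gives $m(x,r)\asymp m(z_i,r)$ for $x\in S\cap B(z_i,2r)$. Hence $\sum_im(z_i,r)^2\asymp Q_2(r)$. Let $\nu_i$ be given by Lemma 2(c) on $B(z_i,r)$. For $0<c\le1$, the distribution $F=G_0+c\sum_i\nu_i$ satisfies
$$\|f_Y-f_{0Y}\|_2^2\lesssim c^2r^{2s}Q_2(r),\qquad \|f_X-f_{0X}\|_2^2\gtrsim c^2r^3Q_2(r).$$
A small enough $c$ gives the lower bound in (4).

The map $r\mapsto r^sQ_2(r)^{1/2}$ is continuous and increasing. Writing $D(r)=\log Q_2(r)/\log r$, we obtain from (4)
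$$\liminf_{t\downarrow0}\frac{\log\omega(t)}{\log t}=\liminf_{r\downarrow0}\frac{3+D(r)}{2s+D(r)}=\theta .$$
As $\omega$ is bounded, this is the supremum of the admissible exponents. ☐

*Proof of Proposition 4.* The function $T(q):=\tau(q)+sq$ is a concave increasing bijection of $\mathbb R$. Since $T(2)=\tau(2)+2\alpha+3>2\alpha$, we have $q_Y<q_X<2$.

Fix $b\in\mathbb R$ and put
$$e(b):=\liminf_{\lambda\downarrow0}\frac{\log\int h_\lambda^b\,\mathrm dG_0}{\log\lambda}.$$
Uniformly over $x\in S$, halving $r\le1$ divides $r^sm(x,r)$ by a factor between $2^s$ and a constant. Each dyadic range of $r$ therefore contains $h_{2^{-j}}(x)$ for at least one $j$, and for boundedly many. For these $j$ we have $2^{-j}\asymp r^sm(x,r)$. Integrating over $x$, we see that the two series
$$\sum_{j\ge1}2^{-j(q-1)}\int h_{2^{-j}}^b\,\mathrm dG_0\qquad\text{and}\qquad\sum_{j\ge1}2^{-j\{b+s(q-1)\}}Q_q(2^{-j})$$
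converge or diverge together.

By (2) and doubling, the lower limits defining $e(b)$ and $\tau(q)$ may be taken along dyadic sequences. By the root test, the threshold in $q$ for convergence is $1-e(b)$ for the first series and $T^{-1}(s-b)$ for the second. Hence
$$e(b)=1-T^{-1}(s-b).$$
We have $\log\lambda_n\sim-\frac12\log n$ and $\lambda_{n+1}/\lambda_n\to1$. Thus $e_Y=\{1+e(s)\}/4$ and $e_X=\{1+e(3-s)\}/4$. Since $2s-3=2\alpha$, these are the stated formulas.

Finally, concavity of $T$ and $T(q_Y)=0$ give
$$2\alpha=T(q_X)\ge\frac{q_X-q_Y}{2-q_Y}\,T(2).$$
Equality holds exactly when $T$, or equivalently $\tau$, is affine on $[q_Y,2]$. It follows that
$$\frac{e_X}{e_Y}=1-\frac{q_X-q_Y}{2-q_Y}\ \ge\ 1-\frac{2\alpha}{T(2)}=\theta ,$$
with the same case of equality. ☐
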